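# RelaySum at Half the Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed learning, every worker needs a sum of the vectors of all $n$ workers at every step. The RelaySum mechanism of Vogels et al. lets the terms of this sum have different ages. It costs about two vectors per worker per step, the same as all-reduce. We show that this cost can be halved, and no more. For every fixed bound $\tau\ge4$ on the delays, the optimal cost is $1+n^{-\Theta(1)}$ vectors. Our protocol is exact and linear, and it recovers from corrupted messages in finite time. It gives different parts of the model different delays and couples them with a locally decodable code. We prove that such coupling is necessary. If all coordinates share one delay matrix, the optimal cost is $1+\Theta(1/\tau)$, even with nonlinear codes and time-varying topologies.

## 1 Introduction

Communication often limits the speed of distributed training. A worker has to send out its own update and to take in those of the others, so it must move at least one vector per step in each direction. Standard protocols for exact sums move two: one to collect the sum and one to distribute it.

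Vogels et al. [1] relax the task. In their RelaySum mechanism, each worker still obtains exactly one term from every worker at every step, but the terms arrive with different delays. RelaySum sends $2(n-1)$ vectors per step along a tree. When the topology can be chosen freely, they use different binary trees for the two halves of the model. This gives two vectors per worker, constant memory and logarithmic delay.

In that work, unequal delays are a side effect of relaying, and splitting the model serves to balance the load. We find that these two features together make half of the traffic unnecessary. Our mechanism, PairSum, sends $1+O(n^{-0.27})$ vectors per worker per step. Each worker obtains the sum from four steps earlier, except that in each coordinate its own term and the term of one partner are fresher. The saving arises because a single message between partners both distributes an old sum and collects a new one.

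We then prove lower bounds. The excess over one vector cannot decay faster than polynomially in $n$. Moreover, at constant delay, it does not tend to zero at all if the coordinates share their delays, or if the parts of the model are handled independently. The parts of the model in PairSum are therefore cheaper to aggregate together than separately.

## 2 Related work

Double binary trees are due to Sanders et al. [2]. Patarasuk and Yuan [3] show that $2(n-1)$ vectors are optimal for all-reduce algorithms that exchange partial sums. Zhou and Sun [4] allow arbitrary coding, and their best schemes have the same cost. These works require all workers to obtain the same sum, so our protocol does not conflict with them. Munim and Ramamoorthy [5] reduce traffic by coding, but compute the sum approximately. The tree method of You and Pu [6] improves on the convergence guarantee of [1] and also sends $2(n-1)$ vectors per step. Kale et al. [7] refresh a worker's own term in a stale average, which leaves the traffic unchanged.

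Passing an aggregate around a cycle is familiar from incremental gradient methods [8]. Taking differences of a wrap-around running total is a standard filtering technique [9]. Goldberg [10] proved that a strongly connected digraph with $n$ vertices and $e>n$ arcs has diameter at least $2(n-1)/(e-n+1)$. This gives a bound like our Theorem 2 when whole vectors travel on a fixed topology, and our matching protocol runs on the extremal graphs. Diameter arguments give nothing once vectors can be split, because every pair of workers can then communicate.

The code in Section 3 is not new in substance. It is a two-query locally decodable code [11], written over the integers, of the kind used in private information retrieval [12] and in simultaneous-message protocols [13, 14]. The exponent $0.27$ corresponds to the $n^{0.73}$ bound in [14]. Braverman and He [15] use locally decodable codes to obtain coding gains for multicast. The duality between multicast and summation is also known [16]. Our contribution on this side is to run a code and its transpose on the same messages.

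## 3 Method

**Setup.** There are $n\ge2$ workers, any two of which can communicate. Scalars lie in a commutative ring $R$, such as $\mathbb R$, a finite field, or the fixed-point numbers $\mathbb Z/2^b$. In step $t\ge0$, worker $i$ obtains a *parcel* $p_i^{(t)}\in R^d$, reads the messages sent to it in step $t-1$, and sends new messages. It must output the vector with coordinates

$$s_{i,c}^{(t)}=\sum_{j=1}^n p_{j,c}^{(t-\tau^c_{ij})}.\tag{1}$$

Parcels with negative time index are zero. The protocol designer chooses the delays, with $\tau^c_{ii}=0$. Causality forces $\tau^c_{ij}\ge1$ for $i\ne j$.

Protocols are deterministic, and each message has one receiver. Message lengths are fixed in advance but may vary over time. The *bandwidth* is

$$B=\liminf_{T\to\infty}\frac{\text{number of scalars sent in the first }T\text{ steps}}{ndT}.$$

**RelaySum.** On a tree, each node sends each neighbor its own parcel plus the latest messages from its other neighbors. Adding its parcel to all the latest messages gives (1), with delays equal to hop distances [1]. The bandwidth is $2(n-1)/n$.

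**Partners.** Fix integers $h\ge0$ and $m\ge 2h+1$. Label a group of $g=2^m$ workers by the subsets $k\subseteq[m]$. Split the model into $K=\binom m{2h+1}$ equal blocks, labelled by the subsets $c\subseteq[m]$ of size $2h+1$. The *partner* of $k$ in block $c$ is the symmetric difference $k\triangle c$.

For a vector $x$ with blocks $x_c$, let $F_x(v)=\sum_{c\subseteq v}x_c$. Define integer matrices $E_k$ and $D_k$, acting on blocks, by

$$E_kx=\big(F_x(v)\big)_{|v\triangle k|\le h},\qquad [D_ky]_c=\sum_{v:\ v\triangle k\subseteq c,\ |v\triangle k|\le h}(-1)^{|c\setminus v|}\,y_v .$$

The vector $E_kx$ has length $\varepsilon d$, where $\varepsilon=K^{-1}\sum_{i\le h}\binom mi$. Two partners can jointly decode their common block (Lemma 2):

$$[D_kE_kx]_c+[D_lE_lx]_c=x_c\qquad\text{for }l=k\triangle c.\tag{2}$$

The case $h=0$ shows the idea. There are $m$ blocks, and partners are neighbors on the hypercube. Worker $k$ holds the sum of the blocks indexed by the elements of $k$. The sums held by two neighbors differ by exactly one block, and $\varepsilon=1/m$.

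**PairSum.** Each group has a virtual hub that keeps a running total $C$. The hub sends worker $k$ only the short vector $E_kC$. The worker adds $D_kE_kC$ to its parcel and swaps each block with the corresponding partner. By (2), both partners then know that block of $C$ plus their two parcels. Since they hold the same value, the transposed code lets them report to the hub with short messages too. If there are several groups, their hubs run RelaySum on a tree.

**Algorithm 1 (PairSum), step $t$.** All quantities with negative time index are zero, and $C^{(0)}=0$.

*Worker $k$:*

1. For each block $c$, set $q_{k,c}^{(t-1)}=y_{k,c}^{(t-1)}+y_{k\triangle c,\,c}^{(t-1)}$.
2. Output $s_k^{(t)}=q_k^{(t-1)}-q_k^{(t-4)}+p_k^{(t)}-p_k^{(t-1)}$.
3. Send $D_k^\top q_k^{(t-1)}$ to the hub.
4. Set $y_k^{(t)}=p_k^{(t)}+D_k(E_kC^{(t)})$, and send each block $c$ of it to $k\triangle c$.

*Hub:*

5. Compute $u^{(t-2)}=\sum_kE_k^\top(D_k^\top q_k^{(t-2)})-\frac g2\,C^{(t-2)}$.
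6. Run one RelaySum step among the hubs with parcel $u^{(t-2)}$. Call its output $U^{(t-2)}$.
7. Set $C^{(t+1)}=C^{(t-2)}+U^{(t-2)}$, and send $E_kC^{(t+1)}$ to each worker $k$.

**Sharing the hub.** No server is needed. All operations act separately on the positions within a block. We cut these positions into $g$ equal slices, and each member of the group runs the hub for one slice.

## 4 Theoretical analysis

Our lower bounds hold under the following assumption. It places no limit on memory, computation or topology.

**Assumption A.** Either $R$ is a finite field and messages are arbitrary functions of the sender's history, or $R$ is any field and they are linear functions of it.

Let $w_{kl}$ be the traffic between $k$ and $l$, in vectors per step, counting both directions. Write $w(k,S)=\sum_{l\in S}w_{kl}$, and let $\nu=n(B-1)$ be the total excess traffic. We encode the delays in the polynomial matrices $Z^c=(z^{\tau^c_{ij}})_{ij}$. For a set $S$ of workers with complement $\bar S$, define

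$$\eta_c(S)=|S|-\operatorname{rank}_{R(z)}Z^c[S,\bar S],\qquad \eta=\frac1d\sum_{c=1}^d\eta_c,\qquad \partial_k\eta(S)=\eta(S\cup\{k\})-\eta(S).$$

The quantity $\partial_k\eta(S)$ measures the information that task (1) forces $k$ to have in common with $S$.

**Lemma 1 (Key lemma).** Under Assumption A, every set $S$ satisfies

$$\sum_{k\notin S}\big(\partial_k\eta(S)-w(k,S)\big)_+\le2\nu .$$

**Remark.** With a single delay matrix, $\eta$ is integer-valued. If $\nu$ is small, Lemma 1 and a cut bound then force $w(k,S)$ to be close to an integer for random $S$. This confines almost all traffic to paths and cycles, where information moves slowly. PairSum escapes because its $\eta$ is an average of many different integer-valued functions.

**Theorem 1 (PairSum).** Let $g\mid n$ and $gK\mid d$, and place the groups on a tree of maximum degree $\Delta$. Over any $R$, Algorithm 1 outputs

$$s_{k,c}^{(t)}=p_{k,c}^{(t)}+p_{l,c}^{(t-1)}+\sum_{j\ne k,l}p_{j,c}^{(t-4-\operatorname{dist}(k,j))},\tag{3}$$

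where $l$ is the partner of $k$ in block $c$ and $\operatorname{dist}$ is the tree distance between groups. Each worker sends and receives at most $1+2\varepsilon+\Delta/g$ vectors per step. This has two consequences.

**(Constant delay:)** For every $n$ and all sufficiently large $d$, there is a protocol with delays at most 4 in which each worker sends and receives $1+O(n^{-0.27})$ vectors per step.

**(Constant degree:)** For every $\delta>0$ there is a $g$, independent of $n$, for which Algorithm 1 needs at most $1+\delta$ vectors per worker, at most $g+2$ peers per worker, and delays at most $4+2\log_2(n/g)$.

The second consequence keeps the constant degree and logarithmic delay of double binary trees. The next theorem shows that the first is impossible with a single delay matrix.

**Theorem 2 (One delay matrix).** Suppose all coordinates have the same delays, and let $\bar\tau$ be their mean over pairs $i\ne j$. Under Assumption A,

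$$B\ \ge\ 1+\frac1{115}\Big(\frac1{4\bar\tau}-\frac1{n-1}\Big).$$

Conversely, for every $\ell\ge1$, some such protocol has delays at most $2\ell$ and $B\le1+1/\ell+1/n$. Hence, for $2\le\tau\le(n-1)/8$, the optimal bandwidth with delays at most $\tau$ is $1+\Theta(1/\tau)$.

By convexity of $1/x$, the lower bound extends to any scheme that runs independent protocols of this kind on parts of the model, with $\bar\tau$ averaged over coordinates too. Double binary trees are an example.

**Theorem 3 (Coordinate-dependent delays).** Under Assumption A, every protocol has $B\ge1$. In addition:

**(Any pattern:)** If all delays are at most $\tau$ and $n>2\tau+1$, then $B\ge1+n^{-2\tau-4}$.

**(Partner pattern:)** Let $n\ge16$. Suppose each coordinate has a perfect matching of the workers, with delay 1 between matched workers and delay 4 between all other distinct workers. Then $B\ge1+1/(4\sqrt n)$.

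Theorems 1 and 3 show that, for large models and any fixed $\tau\ge4$, the optimal bandwidth is $1+n^{-\Theta(1)}$. We do not determine the exponent. For the best choice of partner pattern it lies between $0.27$ and $0.5$.

## 5 Practical properties

The statements in this section are analytical. We have not run experiments.

### 5.1 Effect of network size

The simplest code already helps on small clusters. With one group and $h=0$, the bandwidth is $1+\frac{2}{\log_2n}(1-\frac1n)$, since a worker's messages to its own hub slice are free.

| Workers | 16 | 64 | 256 | 1024 |
|---|---|---|---|---|
| RelaySum or ring all-reduce | 1.88 | 1.97 | 1.99 | 2.00 |
| PairSum, delay 4 | 1.47 | 1.33 | 1.25 | 1.20 |

This version takes $O(d)$ arithmetic operations per worker per step. Apart from message buffers, a worker stores five vectors and its slice of three totals.

### 5.2 Effect of data heterogeneity

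The RelaySGD algorithm of [1] can use PairSum in place of RelaySum. Take $R=\mathbb R$ and one group of $n=2^m\ge4$ workers. Worker $i$ forms its parcel from $x_i^{(t)}$ by a stochastic gradient step on $f_i$ with step size $\gamma$. Set $x_i^{(t)}=x^{(0)}$ for $t\le4$, and $x_i^{(t+1)}=s_i^{(t)}/n$ for $t\ge4$.

**Proposition 4.** Let each $f_i$ be $L$-smooth and $\mu$-strongly convex, and let $x^\star$ minimize $\sum_if_i$. Suppose the gradients use independent samples, are unbiased, and have variance at most $\bar\sigma^2$. For $0<\gamma\le1/L$,

$$\frac1n\sum_i\mathbb E\|x_i^{(t)}-x^\star\|^2\le(1-\gamma\mu)^{2\lfloor t/5\rfloor}\|x^{(0)}-x^\star\|^2+\frac{3\gamma\bar\sigma^2}{\mu n}.$$

Up to absolute constants, this is the standard bound for all-reduce SGD. It has no heterogeneity term.

### 5.3 Robustness to unreliable communication

**Proposition 5.** Suppose lost or corrupted messages are replaced by arbitrary values. Let $\tau_{\max}$ be 4 plus the diameter of the tree of groups. If all messages sent in the $\tau_{\max}+1$ steps before step $t$ arrive intact, then (3) holds at step $t$.

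This is a guarantee of recovery. It does not bound the error while losses continue.

The total $C$ grows with time, which is harmless in wrap-around arithmetic. Over $\mathbb R$, one can instead use $p_k^{(t)}-p_k^{(t-3)}$ in line 4 and drop $q_k^{(t-4)}$ from line 2. The outputs are unchanged, and bounded parcels then give bounded messages, but Proposition 5 no longer applies.

## 6 Conclusion

The delayed sums that RelaySum delivers can be computed with asymptotically half its bandwidth, and this factor is optimal. With one delay matrix, approaching the limit requires a growing delay. With coding across parts of the model, four steps suffice. The exact exponent in Theorem 3, the constant in Theorem 2, and the optimal bandwidth at delays two and three remain open.

## A Analysis of PairSum

### A.1 Properties of the code

**Lemma 2.** Identity (2) holds. Moreover, if vectors $q_k$ satisfy $q_{k,c}=q_{k\triangle c,c}$ for all $k,c$, then

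$$\Big[\sum_kE_k^\top D_k^\top q_k\Big]_c=\sum_{\{k,\,k\triangle c\}}q_{k,c},\tag{4}$$

with one term on the right for each of the $g/2$ pairs of partners. For $h=\lfloor0.15m\rfloor$, we have $\varepsilon=O(g^{-0.27})$.

*Proof.* If $v\triangle k\subseteq c$, the distances from $v$ to $k$ and to $l=k\triangle c$ add up to $2h+1$. Exactly one of them is at most $h$. The left side of (2) is therefore

$$\sum_{v:\ v\triangle k\subseteq c}(-1)^{|c\setminus v|}\sum_{c'\subseteq v}x_{c'}.$$

If $c'\ne c$, there is an element of $c\setminus c'$. Toggling it in $v$ cancels the occurrences of $x_{c'}$ in pairs. The block $x_c$ occurs only for $v=k\cup c$, with positive sign. This proves (2).

By (2), column $c$ of $E_k^\top D_k^\top$ and column $c$ of $E_l^\top D_l^\top$ add up to the $c$-th unit vector. In $\sum_kE_k^\top D_k^\top q_k$, both columns multiply the same block $q_{k,c}$. This proves (4).

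With $H_2$ the binary entropy, the standard binomial estimates give $\sum_{i\le h}\binom mi\le2^{mH_2(0.15)}$ and $K=\Omega(2^{mH_2(0.3)}/m)$. Finally, $H_2(0.3)-H_2(0.15)>0.271$. ∎

### A.2 Proof of Theorem 1 and Proposition 5

**Correctness.** Lines 1 and 4 and identity (2) give, for $l=k\triangle c$,

$$q_{k,c}^{(t)}=q_{l,c}^{(t)}=C_c^{(t)}+p_{k,c}^{(t)}+p_{l,c}^{(t)}.\tag{5}$$

By (4), $u^{(t)}$ is the sum of the group's parcels of step $t$. So, at the hub of worker $k$,

$$C^{(t-1)}-C^{(t-4)}=U^{(t-4)}=\sum_jp_j^{(t-4-\operatorname{dist}(k,j))}.$$

Substituting this and (5) into line 2 gives (3).

**Recovery.** Whatever value $C^{(s)}$ has, (5) and the formula for $u^{(s)}$ hold at time $s$ if the messages of steps $s-1$ and $s$, and for $u^{(s)}$ also $s+1$, arrive intact. The output at step $t$ uses (5) at times $t-1$ and $t-4$. It also uses group sums from times between $t-\tau_{\max}$ and $t-4$, and the later messages that relay them. All the messages involved are sent in steps $t-\tau_{\max}-1,\dots,t-1$. This proves Proposition 5.

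**Traffic.** A worker sends $d$ scalars to its partners and $\varepsilon d$ to the hub. For its hub slice, it sends $g\cdot\varepsilon d/g$ scalars to its group and at most $\Delta d/g$ to the holders of that slice in adjacent groups. It receives the same amounts. A balanced binary tree and a large enough $g$ give the constant-degree statement.

**Arbitrary $n$.** Split the workers into groups whose sizes are distinct powers of two. Each group of size $2^m\ge2$ uses its own code, with $h=\lfloor0.15m\rfloor$. All groups share one hub and one total $C$. The hub obtains each group sum by line 5 and adds these to get $U$. A group of size one sends its parcel directly, receives $U$, and outputs $U^{(t-4)}-p^{(t-4)}+p^{(t)}$.

The correctness proof is unchanged, and all delays are at most 4. By Lemma 2, the total traffic is $n+O(n^{0.73})$ vectors per step.

Let one worker run the hub. Split the model into $n$ equal parts, and use a different cyclic shift of the workers' roles on each part. Every worker then has the average load. For large $d$, padding to meet the divisibility conditions has negligible cost. ∎

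### A.3 Proof of Proposition 4

For a tuple $X=(x_1,\dots,x_n)$, write $\|X\|^2=\frac1n\sum_i\mathbb E\|x_i\|^2$. Let $\Pi$ swap partners in each block, let $J$ average over workers, and put $Q=J-(I+\Pi)/n$. In each coordinate, $Q$ is symmetric and nonnegative with row sums $1-2/n$. Hence $\|Q\|\le1-2/n$.

Let $\Phi$ apply the exact local gradient steps. It is a $(1-\gamma\mu)$-contraction, and $J\Phi(X^\star)=X^\star$ for $X^\star=(x^\star,\dots,x^\star)$. The parcels are $P^t=\Phi(X^t)+N^t$, where the noise satisfies $\|N^t\|\le\gamma\bar\sigma$. For $t\ge4$, (3) reads

$$X^{t+1}=\tfrac1nP^t+\tfrac1n\Pi P^{t-1}+QP^{t-4}.$$

Thus $X^{t+1}-X^\star=A+N$, where $A$ applies these three weights to the terms $\Phi(X^s)-\Phi(X^\star)$ and $N$ applies them to the noise. We have

$$\|A\|\le(1-\gamma\mu)\max_{t-4\le s\le t}\|X^s-X^\star\|.$$

Noise terms of distinct workers are uncorrelated, so

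$$\|N\|^2=n^{-2}\big(\|N^t\|^2+\|N^{t-1}\|^2+(n-2)\|N^{t-4}\|^2\big)\le\gamma^2\bar\sigma^2/n .$$

To bound the cross term, let tildes denote the run with the noise of steps $t-4,\dots,t$ set to zero. Then $\tilde A$ depends only on earlier samples, so $\langle\tilde A,N\rangle=0$.

Up to $X^t$, the $Q$-terms of the two runs agree. So $e_s=\|X^s-\tilde X^s\|$ satisfies $e_{s+1}\le\frac2n(\max(e_s,e_{s-1})+\gamma\bar\sigma)$ for $s<t$. By induction, $e_s\le2\gamma\bar\sigma/(n-2)$ for $s\le t$. Since $e_{t-4}=0$ and $n\ge4$,

$$2\langle A,N\rangle\le2\cdot\frac{4\gamma\bar\sigma}{n(n-2)}\cdot\frac{\gamma\bar\sigma}{\sqrt n}\le\frac{2\gamma^2\bar\sigma^2}{n}.$$

Therefore

$$\|X^{t+1}-X^\star\|^2\le(1-\gamma\mu)^2\max_{t-4\le s\le t}\|X^s-X^\star\|^2+3\gamma^2\bar\sigma^2/n .$$

The claim follows by induction on $t$. ∎

## B Lower bounds

### B.1 Notation

Assume $B<\infty$. Let $T\to\infty$ along a sequence that attains $B$ and along which all directed traffic rates converge. These limits define $w_{kl}$. Write $w(S)$ for the traffic inside $S$, $\operatorname{in}(k)$ for the traffic into $k$, and $\deg(k)=\sum_lw_{kl}$. Then

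$$\sum_k(\operatorname{in}(k)-1)=\nu,\qquad\sum_k(\deg(k)-2)=2\nu .$$

We consider steps $0,\dots,T-1$ and use the following variables.

- $X_k$ consists of the parcels of $k$.
- $L_k$ consists of its parcels and its outputs.
- $W_k$ consists of the messages it sends or receives.
- $M_{kl}$ consists of the messages between $k$ and $l$.

A set of workers as a subscript denotes the joint variable.

Over a finite field, let the parcels be independent and uniform, and let $H$ be entropy in base $|R|$, divided by $dT$. For linear protocols over any field, let $H$ be the rank of a family of linear forms, divided by $dT$. Both satisfy the basic Shannon inequalities, and $I$ denotes the associated mutual information. Relations involving $H$ hold up to $o(1)$ terms, which we omit.

We use Shearer's inequality [17] in the following form. If every member of a family lies in at least two of some subfamilies, their conditional entropies add up to at least twice that of the family. It follows from submodularity, so it also holds for rank.

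### B.2 Technical preliminaries

**Lemma 3.** For all $S$ and $k$:

(a) $H(L_S)=2|S|-\eta(S)$, and $H(L_k)=2$.

(b) $w(S)-\eta(S)\le\sum_{l\in S}(\operatorname{in}(l)-1)$. Also $\operatorname{in}(k)\ge1$ and $\deg(k)\ge2$. In particular, $B\ge1$.

(c) $H(L_k\mid W_k)=0$ and $H(W_k\mid L_k)\le\operatorname{in}(k)-1$.

(d) The messages on any set of pairs with total traffic $w$ have entropy at least $w-\nu$, even given all other messages.

*Proof.* (a) Write streams as polynomials in $z$ modulo $z^T$. Given $X_S$, coordinate $c$ of the outputs of $S$ is equivalent to $Z^c[S,\bar S]$ times the streams of $\bar S$. Put this matrix in Smith normal form over $R[z]$. Multiplication by a nonzero polynomial has rank $T-O(1)$ on $R[z]/(z^T)$. Hence $H(L_S\mid X_S)=|S|-\eta(S)$. A single row or column has rank one, so $\eta(\{k\})=0$.

(b) The outputs of $S$ are determined by $X_S$ and the messages that enter $S$. So the entering traffic, which equals $\sum_{l\in S}\operatorname{in}(l)-w(S)$, is at least $|S|-\eta(S)$. Taking $S=\{k\}$ and its complement shows that $k$ receives and sends at rate at least 1.

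(c) Suppose two inputs give the same $W_k$. Form a hybrid input with the parcels of $k$ from the second and all other parcels from the first. By induction over steps, $k$ behaves as on the second input, and everyone else behaves as on the first. Any other worker thus has the same outputs on the first input and on the hybrid. By (1), the parcels of $k$ agree except in the last $O(1)$ steps. Since $X_k$ and $W_k$ determine $L_k$, we get $H(L_k\mid W_k)=0$.

Next, $X_k$ and the incoming messages determine both $W_k$ and $L_k$. So $H(W_k,L_k)\le1+\operatorname{in}(k)$. Subtract $H(L_k)=2$.

(d) By (c), all messages together have entropy $n$. The messages on the other pairs have entropy at most $nB-w$. ∎

**Proof of Lemma 1.** By Lemma 3(a) and (c), $\partial_k\eta(S)=I(L_k;L_S)\le I(W_k;W_S)$. Hence $H(W_k\mid W_S)\le\deg(k)-\partial_k\eta(S)$. Also $H(W_k\mid W_S)\le\deg(k)-w(k,S)$, since $W_S$ contains the messages between $k$ and $S$. Taking the smaller bound for each $k$ gives

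$$\sum_{k\notin S}H(W_k\mid W_S)\le2w(\bar S)-\sum_{k\notin S}\big(\partial_k\eta(S)-w(k,S)\big)_+ .$$

Each message inside $\bar S$ belongs to two of these $W_k$. By Shearer's inequality and Lemma 3(d), the left side is at least $2(w(\bar S)-\nu)$. ∎

**Lemma 4.** Let $\Gamma$ be a graph on the workers and $r\ge1$ an integer. Suppose $i$ and $j$ have $\Gamma$-distance greater than $r$, but $\tau^c_{ij}\le r$ for all $c$. Let $N$ be the messages that do not follow an edge of $\Gamma$ and are received within $\Gamma$-distance $r-1$ of $i$. Then

$$H(X_j\mid N,X_{[n]\setminus\{j\}})=0 .$$

In particular, the traffic in $N$ is at least 1.

*Proof.* Take two inputs that give the same $N$ and differ only at worker $j$. Suppose they first differ at a step $t<T-r$. Then an output of $i$ differs by step $t+r$, while no message sent before step $t$ differs. Tracing the difference backwards gives a chain of at most $r$ differing messages from $j$ to $i$.

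None of these messages is in $N$. By induction along the chain, starting at $i$, each is received within distance $r-1$ of $i$ and so follows an edge of $\Gamma$. This contradicts the distance between $i$ and $j$. So the inputs can differ only in the last $r$ steps. ∎

Write $[\![x]\!]$ for the distance from $x$ to the nearest integer.

**Lemma 5.** Let $b_1\ge b_2\ge\dots\ge0$ sum to 1, and let $\beta=1-b_1-b_2$. Draw $\theta$ uniformly from $[0,\frac12]$, and then put each index in $S$ independently with probability $\theta$. Then

$$\mathbb E\,[\![\,2\textstyle\sum_{l\in S}b_l\,]\!]\ge\beta/8 .$$

*Proof.* Let $\xi_l=-1$ for $l\in S$ and $\xi_l=1$ otherwise. Put $y=\sum_lb_l\xi_l\in[-1,1]$. The quantity inside the expectation equals $[\![y]\!]$, which is at least $|y|-y^2$. For $l\ne l'$ we have $\mathbb E\xi_l\xi_{l'}=\frac13$, so

$$\mathbb Ey^2=\tfrac13+\tfrac23\sum_lb_l^2 .$$

Suppose $b_1\ge\frac12$. Then $\mathbb E|y|\ge\mathbb E\xi_1y=\frac13+\frac23b_1$, and $b_l\le\frac14$ for $l\ge3$. Hence

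$$\mathbb E(|y|-y^2)\ge\tfrac23\sum_lb_l(b_1-b_l)\ge\beta/6 .$$

Suppose $b_1<\frac12$, and let $\chi=\max(\xi_1,\xi_2)$. For $l\le2$, we have $\mathbb E\chi\xi_l=\mathbb E[1-2\theta(1-\theta)]=\frac23$. For $l\ge3$, we have $\mathbb E\chi\xi_l=\mathbb E[(1-2\theta^2)(1-2\theta)]=\frac{11}{24}$. So $\mathbb E|y|\ge\mathbb E\chi y=\frac23-\frac5{24}\beta$. Also

$$\sum_lb_l^2\le b_1^2+b_2(1-b_1)\le\tfrac12(b_1+b_2),$$

which gives $\mathbb Ey^2\le\frac23-\frac13\beta$. The difference is at least $\beta/8$. ∎

### B.3 Proof of Theorem 2

**Traffic into random sets is nearly integral.** Let $S$ contain each worker independently with probability $\theta$. Define

$$\varphi(\theta)=\mathbb E_\theta[w(S)-\eta(S)],\qquad \delta_k=w(k,S\setminus\{k\})-\partial_k\eta(S\setminus\{k\}).$$

Differentiating in each worker's inclusion probability (the Margulis–Russo formula) gives $\varphi'(\theta)=\sum_k\mathbb E_\theta\delta_k$. We have $\varphi(0)=0$, and $\varphi(\frac12)\le\nu/2$ by Lemma 3(b).

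The variable $\delta_k$ is independent of the event $k\notin S$. Lemma 1 therefore gives $\sum_k\mathbb E_\theta(-\delta_k)_+\le2\nu/(1-\theta)$. Since $|\delta_k|=\delta_k+2(-\delta_k)_+$,

$$\int_0^{1/2}\sum_k\mathbb E_\theta|\delta_k|\,d\theta\le\big(\tfrac12+4\ln2\big)\nu .$$

With one delay matrix, $\partial_k\eta$ is an integer. So, for $\theta$ uniform on $[0,\frac12]$,

$$\sum_k\mathbb E\,[\![w(k,S\setminus\{k\})]\!]\le(1+8\ln2)\,\nu.\tag{6}$$

**Most traffic follows paths and cycles.** At worker $k$, apply Lemma 5 to the weights $w_{kl}/\deg(k)$, padded with a zero if $n=2$. Call the resulting parameter $\beta_k$. The sum in that lemma differs from $w(k,S\setminus\{k\})$ by $(\deg(k)-2)/4$ in expected absolute value. The traffic at $k$ outside its two heaviest pairs is therefore

$$\beta_k\deg(k)\le2\beta_k+(\deg(k)-2)\le16\,\mathbb E\,[\![w(k,S\setminus\{k\})]\!]+5(\deg(k)-2).$$

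Let $\Gamma$ consist of the pairs that are among the two heaviest at both ends, with ties broken arbitrarily. It has maximum degree at most two. By (6), the traffic outside $\Gamma$ is

$$\Lambda\le16(1+8\ln2)\nu+10\nu\le115\,\nu .$$

**Paths and cycles are slow.** Fix an integer $r\ge1$. Call $i$ *fast* if its $\Gamma$-ball of radius $r-1$ receives traffic at least 1 on pairs outside $\Gamma$. Each worker lies in at most $2r-1$ such balls, so at most $2r\Lambda$ workers are fast.

If $i$ is not fast, Lemma 4 shows that every $j$ with $\tau_{ij}\le r$ is within $\Gamma$-distance $r$ of $i$. There are at most $2r$ such workers $j\ne i$. For a uniformly random pair $i\neq j$, it follows that

$$\Pr(\tau_{ij}\le r)\le2r\kappa,\qquad\kappa=\frac\Lambda n+\frac1{n-1}.$$

Since the delays are positive integers, this holds for all real $r\ge0$. Integrating gives $\bar\tau\ge\int_0^\infty(1-2r\kappa)_+\,dr=1/(4\kappa)$. Together with $\Lambda/n\le115(B-1)$, this proves the lower bound.

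**A matching protocol.** Arrange the workers in $\lceil n/\ell\rceil$ chains of length $\ell$. The last worker of a short chain simulates the missing positions, with zero parcels. One worker also runs a hub, which sends a total $C^{(t)}$ to the start of every chain. All variables are zero at negative times.

In chain $a$, position $i$ adds its parcel to the message it has received and passes on

$$y_{a,i}^{(t)}=C^{(t-i)}+\sum_{j\le i}p_{a,j}^{(t-i+j)} .$$

The last position sends to the hub, which sets

$$C^{(t)}=C^{(t-\ell-1)}+\sum_a\big(y_{a,\ell}^{(t-1)}-C^{(t-\ell-1)}\big)=C^{(t-\ell-1)}+\sum_{a,j}p_{a,j}^{(t-\ell-1+j)}.$$

Each worker outputs $y_{a,i}^{(t)}-y_{a,i}^{(t-\ell-1)}$. This has the form (1). Positions $j\le i$ of the same chain have delay $i-j$. Every other worker, at position $j$, has delay $\ell+1+i-j\le2\ell$. At most $n+\lceil n/\ell\rceil$ vectors are sent per step. ∎

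### B.4 Proof of Theorem 3

The bound $B\ge1$ is in Lemma 3(b).

**Any pattern.** Here $n\ge4$. Suppose for contradiction that $\nu<n^{-2\tau-3}$. Each $\eta_c(\{k,l\})$ is 0 or 1. Let $\Gamma_c$ be the graph of the pairs where it is 1.

For a set $A$ of coordinates, let $P_A$ denote all parcels restricted to $A$, and put $\eta_A=\frac1d\sum_{c\in A}\eta_c$. The proof of Lemma 3(a) gives $I(L_k;L_l\mid P_{\bar A})=\eta_A(\{k,l\})$. Since $M_{kl}$ is part of both $W_k$ and $W_l$, Lemma 3(c) yields

$$H(M_{kl}\mid P_{\bar A})\le I(W_k;W_l\mid P_{\bar A})\le\eta_A(\{k,l\})+\nu.\tag{7}$$

We first show that most graphs $\Gamma_c$ have maximum degree at most two. Let $F$ be a set of three pairs that contain a common worker $k$. Write $M_F$ for their messages and $w_F$ for their traffic. Let $A=\{c:F\subseteq\Gamma_c\}$ and $\alpha=|A|/d$.

Lemma 1 with $S=\{k\}$ gives $\sum_{e\in F}\eta(e)\le w_F+2\nu$. Applying (7) with $A$ and $\bar A$ exchanged gives

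$$H(M_F\mid P_A)\le w_F+5\nu-3\alpha .$$

By Lemma 3(d), $H(M_F)\ge w_F-\nu$. Therefore

$$3\alpha-6\nu\le I(M_F;P_A)\le I(L_k;P_A)+H(W_k\mid L_k)\le2\alpha+\nu,$$

so $\alpha\le7\nu$. There are at most $n^4/6$ choices of $F$, and $7\nu n^4/6<\frac12$. Thus at least half of the graphs $\Gamma_c$ have maximum degree at most two.

In each of these graphs, keep the edges with an endpoint within distance $\tau-1$ of worker 1. They form the union of two paths of length at most $\tau$ starting at worker 1, so there are at most $n^{2\tau}$ possible results. Some graph $\Gamma$ is therefore obtained for a set $A$ of coordinates with $|A|/d\ge\frac12n^{-2\tau}$.

Since $n>2\tau+1$, some worker $j$ is not connected to worker 1 in $\Gamma$. Apply Lemma 4 with $i=1$ and $r=\tau$. Every pair that carries a message of $N$ has $\eta_A=0$. By (7),

$$\frac{|A|}d=H(X_j\mid P_{\bar A},X_{[n]\setminus\{j\}})\le H(N\mid P_{\bar A})\le\binom n2\nu<\tfrac12n^{-2\tau},$$

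a contradiction.

**Partner pattern.** We use a birthday argument in the style of [11]. Let $S$ be a uniformly random set of size $s=\lceil\sqrt n\rceil+1$. For $n\ge16$, we have $s\le\frac32\sqrt n<n/2$. Let $Y_c$ count the matched pairs of coordinate $c$ inside $S$.

A row of $Z^c[S,\bar S]$ equals $z^4\mathbf 1$ if the worker's partner lies in $S$. It equals $z^4\mathbf 1+(z-z^4)e_l$ if the partner $l$ lies outside $S$. Since $s<|\bar S|$, the vector $\mathbf 1$ and these unit vectors are independent. Hence

$$\eta_c(S)=2Y_c-\mathbb 1[Y_c\ge1].$$

We have $\mathbb E[2Y_c]=s(s-1)/(n-1)$ and $\mathbb E\,w(S)=B\,s(s-1)/(n-1)$. Moreover,

$$\Pr(Y_c=0)=\prod_{i=0}^{s-1}\Big(1-\frac i{n-i}\Big)\le e^{-s(s-1)/(2n)}\le e^{-1/2}.$$

Taking expectations in Lemma 3(b) and using $B\ge1$ gives $s(B-1)\ge1-e^{-1/2}>\frac38$. Thus $B-1\ge1/(4\sqrt n)$. ∎
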